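# Three Phases in the Augmentation-Speed Tradeoff for Acyclic Flow Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Letting links slightly exceed their capacity can shorten a consistent network update. Henzinger, Paz, Pourdamghani and Schmid measured this tradeoff in simulations. We determine its worst-case shape for unsplittable flows whose old and new paths have an acyclic union.

Consider a network with $m$ links in which some congestion-free schedule exists and every demand is at most a $\delta$ fraction of each capacity on its paths. Multiply the capacities by $1+\varepsilon$, and let $\varepsilon_0=\min\{\sqrt\delta,\delta\sqrt m\}$. If $\varepsilon$ is below $\varepsilon_0$ by a polylogarithmic factor, the worst-case number of rounds is
$$\frac m\varepsilon\cdot\min\Big\{1,\frac{\delta^3}{\varepsilon^4}\Big\},$$
up to factors polylogarithmic in $m/\varepsilon$. If $\varepsilon$ is above $\varepsilon_0$ by such a factor, it is $\Theta(1/\varepsilon)$. For fixed $\varepsilon$, we also find the exact exponential rate at which smaller demands reduce the number of rounds. The upper bounds shorten a given schedule efficiently. They extend to cyclic flow pairs on at most $w$ nodes at the cost of a factor $w^2$.

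## 1 Introduction

Software-defined networks reroute traffic frequently, in response to changes in demand, maintenance and failures. Switches apply new rules asynchronously, so a controller sends its updates in rounds. Every order of execution within a round must avoid forwarding loops and overloaded links. When links are nearly full, this can force very long schedules.

Henzinger, Paz, Pourdamghani and Schmid [9] proposed to gain speed through *augmentation*, a bounded oversubscription of the links. They showed that doubling the capacities makes every schedule valid, and that deciding feasibility is NP-hard for factors just below two. In their simulations, 10% augmentation saved about a third of the rounds. Their theorems do not bound the number of rounds for factors between one and two, so the tradeoff curve itself remained empirical.

This paper asks what that curve is in the worst case. Suppose an update can be carried out without congestion, however slowly. How fast can it be carried out with augmentation $1+\varepsilon$?

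### 1.1 Our Contributions

We answer the question for *acyclic flow pairs*, where the old and new path of each flow have an acyclic union. This standard class [1, 2] separates the delay caused by congestion from the delay caused by loops.

The answer does not depend on the number of flows. It depends on the number $m$ of links and on a bound $\delta\le1$ on the ratio of demand to capacity. The choice $\delta=1$ allows arbitrary demands. With $\varepsilon_0=\min\{\sqrt\delta,\delta\sqrt m\}$, Theorem 1 gives three phases.

| Phase | Augmentation | Worst-case rounds | Method attaining the bound |
|---|---|---|---|
| I | $\varepsilon\le\delta^{3/4}$ and $\varepsilon\ll\varepsilon_0$ | $\tilde\Theta(m/\varepsilon)$ | merge consecutive rounds |
| II | $\delta^{3/4}\le\varepsilon\ll\varepsilon_0$ | $\tilde\Theta(m\delta^3/\varepsilon^5)$ | reorder updates within windows |
| III | $\varepsilon\gg\varepsilon_0$ | $\Theta(1/\varepsilon)$ | reorder all updates |

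Here $\tilde\Theta$, $\ll$ and $\gg$ hide powers of $\log(m/\varepsilon)$. The same curve holds for additive augmentation (§2.3).

Phase III is the easy part: the flows behave as if they were splittable. The main result is the pair of matching bounds below $\varepsilon_0$. Up to $\varepsilon=\delta^{3/4}$, no method has a substantially better worst case than merging rounds. Beyond that point, the number of rounds falls with the *fifth* power of the augmentation.

To see where these exponents come from, take unit demands, capacities $K=1/\delta$, and a tolerated excess of $\beta=\varepsilon K$ flows. A stretch of a schedule can be rearranged into $O(1/\varepsilon)$ rounds unless about $\beta^2$ links each see about $\beta^2$ flows arrive or leave. Such an obstruction uses $\beta^4$ of the $O(mK)$ arrivals and departures. Hence there are at most about $mK/\beta^4=m\delta^3/\varepsilon^4$ obstructions. Our lower bound makes each obstruction cost $\Omega(1/\varepsilon)$ rounds and forces the schedule to handle them almost sequentially.

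Theorem 2 describes the transition to Phase III in large networks. For $\varepsilon\ge\delta$, and up to factors polynomial in $1/\delta$, the worst case is $1+m\exp(-I(\varepsilon)/\delta)$, where
$$I(\varepsilon)=(1+\varepsilon)\ln(1+\varepsilon)+(1-\varepsilon)\ln(1-\varepsilon)=\varepsilon^2+O(\varepsilon^4).$$

Outside Phase III, our algorithms take a congestion-free schedule as input. They do not find one, which is NP-hard [1, 2].

### 1.2 Organization

The model is in §2 and the bounds are stated in §3. The algorithms in §4 prove the upper bounds. We discuss related work in §5 and conclude in §6. Appendix A proves the lower bounds.

## 2 Modelling Consistent Updates and the Tradeoff

We use the model of [9]. A network is a directed graph whose links $e$ have capacities $c_e>0$.

**Definition 1 (Flow pairs).** A flow pair consists of a demand $d_i>0$ and two simple paths with the same endpoints, the old path $F_i^o$ and the new path $F_i^u$. It is *acyclic* if $F_i^o\cup F_i^u$ has no directed cycle, and *cyclic* otherwise. An instance is a set of flow pairs such that the old paths respect the capacities, and so do the new paths. It is *$\delta$-small* if $d_i\le\delta c_e$ for all $i$ and all $e\in F_i^o\cup F_i^u$.

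Every flow has its own forwarding rules, even if it shares its endpoints with other flows. Its two paths may coincide. Updating a node for flow $i$ replaces the node's outgoing link on $F_i^o$, if any, by its outgoing link on $F_i^u$, if any. A schedule assigns each update to one round.

### 2.1 Loop Freedom

An *intermediate state* of round $r$ consists of all updates of earlier rounds and any subset of the updates of round $r$. In every intermediate state, the rules of each flow must contain no cycle and must lead from its source to its terminal. From now on, every schedule is required to have this property.

### 2.2 Congestion Freedom

A flow *uses* a link in round $r$ if the link lies on its source-terminal path in some intermediate state of that round. The *load* of a link is the total demand of the flows that use it.

**Definition 2 (Valid schedules).** A schedule is *$(\times\alpha)$-valid* if the load of every link $e$ is at most $\alpha c_e$ in every round. It is *$(+\beta)$-valid* if the load is at most $c_e+\beta$. It is *valid* if it is $(\times1)$-valid.

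### 2.3 The Tradeoff Function

**Definition 3.** Consider all $\delta$-small instances with at most $m$ links that have only acyclic flow pairs and admit a valid schedule. We write $R(m,\delta,\varepsilon)$ for the least number such that each of them has a $(\times(1+\varepsilon))$-valid schedule with at most that many rounds.

Assuming a valid schedule is a normalization. If an instance needs augmentation $\alpha^*$ to be feasible at all, multiply its capacities by $\alpha^*$. Our upper bounds then apply at augmentation $\alpha^*(1+\varepsilon)$.

The additive case is also covered. Suppose demands are at most $d_{\max}$ and capacities are at most $C_{\max}$. Raise every capacity to $C_{\max}$ and fill the added room with small flows that never move. Then $(+\beta)$-validity becomes $(\times(1+\varepsilon))$-validity, with $\varepsilon=\beta/C_{\max}$ and $\delta=d_{\max}/C_{\max}$. Our lower bounds use equal capacities, so they transfer as well.

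## 3 Theoretical Analysis

Throughout, $0<\delta\le1$, $0<\varepsilon<1$, and $m$ is at least a sufficiently large constant. All implicit constants are absolute. Put
$$\Lambda=\ln\frac m\varepsilon,\qquad \varepsilon_0=\min\{\sqrt\delta,\delta\sqrt m\},\qquad \Phi=\frac m\varepsilon\min\Big\{1,\frac{\delta^3}{\varepsilon^4}\Big\},\qquad q=\exp\Big(-\frac{I(\varepsilon)}\delta\Big).$$

**Theorem 1.** There is a constant $C$ with the following properties.

1. If $\varepsilon\le\varepsilon_0/(C\Lambda^2)$, then $\Omega(\Phi/\Lambda^5)\le R(m,\delta,\varepsilon)\le O(\Phi\Lambda^6)$.
2. If $\varepsilon\ge C\Lambda^2\varepsilon_0$, then $R(m,\delta,\varepsilon)=\Theta(1/\varepsilon)$.

**Theorem 2.** If $\varepsilon\ge\delta$, then
$$\Omega\big(\delta^7(1+mq)\big)\le R(m,\delta,\varepsilon)\le O\big(\delta^{-3}(1+mq)\big).$$
In particular, for fixed $\varepsilon$ and $\kappa>0$ and for $\delta=1/(\kappa\ln m)$,
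$$R(m,\delta,\varepsilon)=m^{\max\{0,\,1-\kappa I(\varepsilon)\}+o(1)}.$$

Both theorems follow from the next two.

### 3.1 Upper Bounds

The upper bounds allow cyclic pairs. Let $w$ be the largest number of nodes in a cyclic flow pair, with $w=1$ if there is none.

**Theorem 3.** Given a $\delta$-small instance with at most $m$ links and a valid schedule, one can compute a $(\times(1+\varepsilon))$-valid schedule with any of the following numbers of rounds:

- (a) $O(w^2m/\varepsilon)$;
- (b) $O(w/\varepsilon+w^2\Lambda^6m\delta^3/\varepsilon^5)$;
- (c) $O(w/\varepsilon)$, if $\varepsilon\ge C\Lambda^{3/2}\varepsilon_0$ for a suitable constant $C$;
- (d) $O(w/\delta+w^2mq/(\varepsilon\delta^2))$.

The expected running time is polynomial in the input size, $1/\varepsilon$ and $1/\delta$. In (c), the given schedule need not be valid.

### 3.2 Lower Bounds

**Theorem 4.** The following bounds hold even for directed acyclic networks with equal capacities and equal demands:

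- (a) $R(m,\delta,\varepsilon)\ge1/(6\varepsilon)$;
- (b) $R(m,\delta,\varepsilon)=\Omega(\Phi/\Lambda^5)$, if $\varepsilon\le\varepsilon_0/(C\Lambda^2)$ for a suitable constant $C$;
- (c) $R(m,\delta,\varepsilon)=\Omega(\delta^7mq)$.

The proof is in Appendix A. The difficulty in (b) is that an ordinary chain of dependencies does not slow down small flows, since all parts of the chain can advance together at the same rate. We prevent this with an *exclusion gadget*, which lets only logarithmically many nearby groups of flows be far from both their old and their new routing. A *gear gadget* then makes each group take $\Omega(1/\varepsilon)$ rounds to move.

*Proof of Theorems 1 and 2.* Take $w=1$. If $\varepsilon\le\varepsilon_0$, then $\varepsilon^4\le\delta\cdot\delta^2m$, so the second term of Theorem 3(b) dominates the first. Theorems 3(a), 3(b) and 4(b) now give the first part of Theorem 1. Theorems 3(c) and 4(a) give the second part. Theorems 3(d), 4(a) and 4(c) give Theorem 2. ∎

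## 4 Algorithms

Each algorithm cuts the given schedule into windows and shortens the windows separately.

### 4.1 Jobs, Windows and Batches

**Jobs.** We use the block decomposition of [1, 2]. The common nodes of an acyclic pair appear in the same order on both paths. Between consecutive common nodes, the paths either share a single link or form two internally disjoint segments, called a *block*.

For acyclic pairs, install the rules of nodes lying only on the new path in one extra round at the start. Remove the rules of nodes lying only on the old path in one extra round at the end. In between, each block is switched by updating its first node, and any set of blocks can be switched without losing loop freedom. We regard each block as a *job* with one *move*.

A cyclic pair is a single job, whose moves are its at most $w$ updates. In either case, at most one job of a flow affects whether that flow uses a given link.

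List all moves in the order of the given schedule, breaking ties arbitrarily. Executing the list with one move per round is loop-free, and it is valid if the given schedule is valid. We never change the order of moves within a job, and a job makes at most one move per round. Hence all schedules below are loop-free.

**Windows.** A *window* $W$ is an interval of the list. For a link $e$ and a job $J$ of a flow with demand $d$, define two quantities:

- $a_e(J)=d/c_e$ if some move of $J$ in $W$ changes whether the flow's path contains $e$, and $a_e(J)=0$ otherwise;
- $v_e(J)\in\{0,\pm d/c_e\}$ is the net change in the load of $e$, divided by $c_e$, caused by the moves of $J$ in $W$.

Thus $|v_e(J)|\le a_e(J)\le\delta$. We extend both quantities additively to sets of jobs. The *activity* of $e$ is $A_e(W)=\sum_Ja_e(J)$. The flows with $e$ on one of their paths have total demand at most $2c_e$, so $A_e(W)\le2$.

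Call $W$ *$(h,\tau)$-quiet* if at most $h$ links have activity greater than $\tau$.

**Lemma 1.** For $h\ge0$ and $\tau>0$, the list can be cut into at most $1+4wm/(\tau\max\{1,h\})$ windows, each of which is a single move or is $(h,\tau)$-quiet.

*Proof.* Start each window with one move, and extend it as long as the result is quiet. For each window $W$ but the last, let $W^+$ be $W$ together with the next move. Since $W^+$ is not quiet, $\sum_eA_e(W^+)>\tau\max\{1,h\}$.

Each move belongs to at most two of the windows $W^+$, so each job has moves in at most $2w$ of them. Hence $\sum_WA_e(W^+)\le4w$ for every link $e$. Summing over the links gives the bound. ∎

**Batches.** A window consisting of a single move is executed as it is. For any other window, we partition its jobs into batches $\mathcal J_1,\dots,\mathcal J_B$ and run the batches in order. A batch takes $w$ rounds. In its $i$th round, each of its jobs makes its $i$th move of the window, if there is one.

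Let $L_e$ and $L'_e$ be the loads of $e$ before and after the window, divided by $c_e$. Both are at most $1$. During batch $r$, the load of $e$ divided by $c_e$ is at most
$$L_e+v_e(\mathcal J_1\cup\dots\cup\mathcal J_{r-1})+a_e(\mathcal J_r).\tag{1}$$

### 4.2 Algorithm Merge

*Proof of Theorem 3(a).* Apply Lemma 1 with $h=0$ and $\tau=\varepsilon$, and use one batch per window. In a quiet window, (1) is at most $1+\varepsilon$. There are $O(wm/\varepsilon)$ windows, each taking at most $w$ rounds. ∎

### 4.3 Algorithm Balance

We use the following theorem of Bansal, Dadush, Garg and Lovett.

**Gram–Schmidt walk [3].** Given vectors $y_1,\dots,y_n$ of Euclidean norm at most $1$, one can sample signs $x_j\in\{\pm1\}$ in polynomial time so that $Y=\sum_jx_jy_j$ satisfies $\mathbb E\exp\langle\theta,Y\rangle\le\exp(20\|\theta\|^2)$ for every vector $\theta$.

**Lemma 2.** Let $\rho>0$, and let $W$ be $(\rho^2/\delta^2,\rho^2/\delta)$-quiet. For any set $\mathcal J$ of its jobs, one can find signs $x_J$ in expected polynomial time such that, for every link $e$,
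$$\Big|\sum_{J\in\mathcal J}x_Ja_e(J)\Big|\le\Delta\quad\text{and}\quad\Big|\sum_{J\in\mathcal J}x_Jv_e(J)\Big|\le\Delta,\qquad\text{where }\Delta=O(\rho\sqrt{\ln m}).$$

*Proof.* Call $e$ *busy* if $A_e(W)>\rho^2/\delta$. Let $\mathbf 1_J$ be the unit vector of $J$ in $\mathbb R^{\mathcal J}$, and set
$$y_J=\frac1{\sqrt3}\Big(\mathbf 1_J,\ \big(a_e(J)/\rho\big)_{e\text{ busy}},\ \big(v_e(J)/\rho\big)_{e\text{ busy}}\Big).$$
There are at most $\rho^2/\delta^2$ busy links, so $\|y_J\|\le1$. Sample signs by the Gram–Schmidt walk.

Each sum in the statement equals $\langle\theta,Y\rangle$ for some $\theta$ with $\|\theta\|\le\sqrt3\rho$. For a busy link, $\theta$ selects the corresponding coordinate. For any other link, $\theta$ is supported on $\mathbb R^{\mathcal J}$, and the norm bound follows from
$$\sum_Jv_e(J)^2\le\sum_Ja_e(J)^2\le\delta A_e(W)\le\rho^2.$$
By the exponential Markov inequality and a union bound, all of the at most $2m$ sums are $O(\rho\sqrt{\ln m})$ in absolute value with probability at least $1/2$. Repeat until this happens. ∎

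*Proof of Theorem 3(b) and (c).* Choose $B=2^\ell$ with $4/\varepsilon\le B<8/\varepsilon$, so that $\ell=O(\Lambda)$. Let $\rho=\varepsilon/(C_1\Lambda^{3/2})$, where the constant $C_1$ is large enough that $3\ell\Delta\le\varepsilon$.

Consider a $(\rho^2/\delta^2,\rho^2/\delta)$-quiet window with job set $\mathcal J$. Split $\mathcal J$ according to the signs from Lemma 2, and continue recursively for $\ell$ levels. The leaves, read from left to right, are the batches.

Let $f$ be one of the functions $a_e$ or $v_e$. When a set is split, the prefix sum of $f$ at the new boundary is within $\Delta/2$ of the average of the prefix sums at the two adjacent boundaries. By induction on the level,
$$\Big|f(\mathcal J_1\cup\dots\cup\mathcal J_r)-\frac rBf(\mathcal J)\Big|\le\frac{\ell\Delta}2\qquad(0\le r\le B).$$
Since $v_e(\mathcal J)=L'_e-L_e$ and $a_e(\mathcal J)\le2$, expression (1) is at most
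$$\Big(1-\frac{r-1}B\Big)L_e+\frac{r-1}BL'_e+\frac2B+\frac{3\ell\Delta}2\le1+\varepsilon.$$

Lemma 1 gives at most $1+4wm\delta^3/\rho^4$ windows, each taking at most $wB$ rounds. This proves (b).

For (c), the hypothesis ensures $\rho\ge\sqrt2\,\varepsilon_0$. Then $\rho^2/\delta\ge2$ or $\rho^2/\delta^2\ge m$, so the whole list is one quiet window. The argument uses only the loads at its two ends, which are those of the old and the new routing. ∎

### 4.4 Algorithm Shuffle

*Proof of Theorem 3(d).* Let $B=\lceil1/\delta\rceil$ and $h=1/(2\exp(4)Bq)$. Apply Lemma 1 with this $h$ and with $\tau=\varepsilon$. In a quiet window, assign each job to an independent, uniformly random batch. By (1), links of activity at most $\varepsilon$ stay within the allowed load.

Fix any other link $e$ and a batch $r$. We follow Hoeffding's calculation [10]. For each flow $i$ with $e$ on one of its paths, let $\omega_i=d_i/c_e$. Let $\chi_i$ indicate that the flow uses $e$ during batch $r$, and put $p_i=\mathbb E\chi_i$. The $\chi_i$ are independent. A job is in its final state of the window with probability $(r-1)/B$, is waiting with probability $(B-r)/B$, and is running with probability $1/B$. Therefore
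$$\sum_i\omega_i\le2\qquad\text{and}\qquad\sum_i\omega_ip_i\le1+\frac2B.$$

Set $y=(1+\varepsilon)/(1-\varepsilon)$. By Jensen's inequality with $\omega_i/\delta\le1$, and then by concavity of the logarithm,
$$\mathbb E\,y^{\sum_i\omega_i\chi_i/\delta}\le\prod_i\big(1+p_i(y-1)\big)^{\omega_i/\delta}\le\Big(\frac{1+y}2\Big(1+\frac2B\Big)\Big)^{2/\delta}\le\exp(4)(1-\varepsilon)^{-2/\delta}.$$
Markov's inequality gives
$$\Pr\Big[\sum_i\omega_i\chi_i>1+\varepsilon\Big]\le\exp(4)(1-\varepsilon)^{-2/\delta}y^{-(1+\varepsilon)/\delta}=\exp(4)\,q.$$

A union bound over at most $h$ links and $B$ batches shows that the assignment works with probability at least $1/2$. We repeat until it does. There are $O(1+wmBq/\varepsilon)$ windows, each taking at most $wB$ rounds. ∎

## 5 Additional Related Work

Foerster, Schmid and Vissicchio [8] survey consistent network updates. For splittable flows, Hong et al. [11] showed that a fraction $s$ of spare capacity permits migration in $\lceil1/s\rceil-1$ steps by linear interpolation. Phase III is the unsplittable counterpart of that bound, and Algorithm Balance imitates the interpolation within each window. Brandt, Förster and Wattenhofer [4] study when splittable flows can be migrated without spare capacity. Zheng et al. [16] use randomized rounding to reduce transient congestion for a given number of stages.

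For unsplittable flows updated node by node, Amiri et al. [1] introduced blocks and gave a fixed-parameter algorithm on acyclic networks. Shortest schedules for two acyclic pairs can be found in linear time, while feasibility is NP-hard for six [2]. Loop freedom alone can force a linear number of rounds for a single cyclic pair [7], so Theorem 3 needs some dependence on $w$. For routing trees, even deciding whether two loop-free rounds suffice is NP-complete [6].

Our balancing tools come from discrepancy theory. Treating a few large rows separately from many small ones is a standard device [13], as is recursive halving [5]. Vector balancing also has a long history in scheduling [14]. The exclusion gadget adapts the random-matrix lower bound for discrepancy (see [13, 15]). The gear gadget uses repeated doubling to simulate a large coefficient, as in Itai's reductions between linear programs and flows [12]. To our knowledge, the matching bounds in Phases I and II and the rate in Theorem 2 are new.

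## 6 Conclusion

For acyclic flow pairs that admit a valid schedule, we determined the worst-case augmentation-speed tradeoff up to polylogarithmic factors, outside a polylogarithmic interval around $\varepsilon_0$. As the augmentation grows, the number of rounds first falls like $1/\varepsilon$. It falls like $1/\varepsilon^5$ between $\delta^{3/4}$ and $\varepsilon_0$, and it is independent of the network size beyond $\varepsilon_0$.

We have not determined the exact logarithmic factors or the right dependence on $w$ for cyclic pairs. Our lower bounds also use specially constructed routes. It would be interesting to know how the curve changes when all routes are shortest paths.

## Appendix A: Omitted Proofs

We prove Theorem 4. All demands are $1$, and all capacities equal an integer $K\ge1/\delta$. Put $\beta=\varepsilon K$ and $b=\beta+2$.

### A.1 The Network

A *resource* $e$ consists of two disjoint, nonempty sets of flows $\mathrm{In}(e)$ and $\mathrm{Out}(e)$ of equal size, and an integer *slack* $\sigma_e\ge0$ with $|\mathrm{In}(e)|+\sigma_e\le K$. A *system* is a set of resources together with a partition of the flows into *bundles* of at most $K$ flows. Its *size* is the number of bundles plus the number of bundle-resource pairs that share a flow.

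A *run* is a sequence $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_T$ ending in the set of all flows. It is *tolerated* if
$$|\mathrm{In}(e)\cap S_r|-|\mathrm{Out}(e)\cap S_{r-1}|\le\sigma_e+\beta\qquad\text{for all }e\text{ and }r.\tag{2}$$
It is *exact* if (2) holds with $0$ in place of $\beta$.

**Lemma 3.** A system of size $z$ can be realized by an instance on a directed acyclic network with $O(z)$ links, unit demands and capacities $K$. An exact run yields a valid schedule. Every $(\times(1+\varepsilon))$-valid schedule with $T$ rounds yields a tolerated run of length $T$.

*Proof.* Represent the resources by node-disjoint links, in a fixed order. On the link of $e$, place $K-\sigma_e-|\mathrm{In}(e)|$ single-link flows that never move.

Consider a bundle that meets the resources $e_1,\dots,e_h$, listed in that order. Give it its own source and terminal, joined by two private paths, the old rail and the new rail. Each rail has internal nodes numbered $0,\dots,h$. On both rails, add a link from node $i-1$ to the tail of $e_i$ and a link from the head of $e_i$ to node $i$.

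The old path of a flow follows the old rail and detours through each $e_i$ whose Out set contains the flow. Its new path follows the new rail and detours through each $e_i$ whose In set contains it. The two paths are internally disjoint. The network is acyclic because all rails respect the order of the resources. Auxiliary links serve a single bundle, so they are never overloaded.

Each moving flow is a single block. Let $S_r$ be the set of these flows whose source has been updated by the end of round $r$. The load of $e$ in round $r$ is then $K-\sigma_e$ plus the left side of (2). This proves the last claim. For the other claim, add the two extra rounds of §4.1 to an exact run. ∎

### A.2 The Tie Gadget

Write $u_r(A)=|A\cap S_r|$. To *tie* two disjoint sets $A$ and $A'$ of equal size, add two resources of slack $2$. One has $(\mathrm{In},\mathrm{Out})=(A,A')$, and the other has the roles exchanged. In a tolerated run, $u_r(A)\le u_{r-1}(A')+b$ and $u_r(A')\le u_{r-1}(A)+b$. Hence
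$$|u_r(A)-u_r(A')|\le b\qquad\text{and}\qquad u_r(A)-u_{r-1}(A)\le2b.\tag{3}$$

Given disjoint ordered classes of flows, give the $a$th flow of a class of size $n$ the time stamp $a/n$. The *proportional order* moves one flow per round, in order of time stamps.

This order satisfies the exact constraints of a tie whenever each side is a union of at most two classes. Indeed, consider a round that moves a flow with stamp $\theta$. At most $\theta|A|$ flows of $A$ have moved by its end. At least $\theta|A'|-2$ flows of $A'$ have moved before its start. The same holds with $A$ and $A'$ exchanged.

*Proof of Theorem 4(a).* Let $K=\lceil4/\min\{\delta,\varepsilon\}\rceil$, and tie two classes of size $K-2$. The system has constant size and an exact run. Here $\beta\ge4$, so $b\le3\beta/2$. By (3), a tolerated run has length at least $(K-2)/(2b)\ge1/(6\varepsilon)$. ∎

### A.3 Parameters of the Main Construction

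Let $\lambda=\lceil\ln K\rceil$. In §§A.3–A.6 we assume, for a sufficiently large constant $C_2$, that
$$\beta\ge1,\qquad K\ge C_2\beta^2\lambda^2,\qquad m\ge C_2\beta^2\lambda^3.\tag{4}$$
Define
$$p=1160\lambda,\qquad g=4(p+2)\lceil b\rceil^2,\qquad D=\Big\lfloor\frac K{2g}\Big\rfloor,\qquad t=145g\lambda,\qquad M=32(t\lambda+1).$$
Then $g=\Theta(\beta^2\lambda)$, $D=\Theta(K/(\beta^2\lambda))$ and $M=\Theta(\beta^2\lambda^3)$. By (4), $D\ge2p+1$.

The construction has $N$ ordered *groups* $G_1,\dots,G_N$ of $g$ flows each, where $N$ is chosen in §A.6. The *progress* of $G_j$ after round $r$ is $z_j(r)=u_r(G_j)/g$. The group is *fresh* if $z_j(r)\le1/4$, *done* if $z_j(r)\ge3/4$, and *open* otherwise.

### A.4 The Exclusion Gadget

A *family* is a set of at most $D$ groups.

**Lemma 4.** For any family there are $M$ resources on its flows with the following properties.

1. Their exact constraints hold if the groups move one after another, each in its own order and with one flow per round.
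2. In a tolerated run, at most $p/2$ groups of the family are open after any round.

*Proof.* Construct the resources independently as follows. In each group, choose a uniformly random perfect matching. In each matched pair, put a uniformly random member into $\mathrm{In}(e)$ and the other into $\mathrm{Out}(e)$. Use slack $\sigma=\lfloor2\sqrt{g\lambda}\rfloor$. This defines a resource, since $|\mathrm{In}(e)|\le K/4$ and $\sigma\le g\le K/2$.

Write $\Delta_e(S)=|\mathrm{In}(e)\cap S|-|\mathrm{Out}(e)\cap S|$. A whole group contributes zero to $\Delta_e$.

*Property 1.* If at most one flow moves in round $r$, the left side of (2) equals $\max\{\Delta_e(S_{r-1}),\Delta_e(S_r)\}$. So it suffices that $\Delta_e(P)\le\sigma$ for every prefix $P$ of every group.

Given the matchings, $\Delta_e(P)$ is a sum of at most $g/2$ independent signs. By Hoeffding's inequality, it exceeds $\sigma$ with probability at most $\exp(-4\lambda)\le K^{-4}$. There are at most $K/2$ nonempty prefixes and $M=O(K\lambda^2)$ resources. Since $K$ is large by (4), Property 1 fails with probability less than $1/2$.

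*Property 2.* Define the *disorder* of a set $S$ by
$$U(S)=\sum_j\min\{|G_j\cap S|,\,|G_j\setminus S|\},$$
where the sum is over the family. We show that every set of disorder exactly $t$ overloads some resource.

Fix $S$ with $U(S)=t$ and one resource $e$. Let $Z$ count the matched pairs with exactly one member in $S$, so that $Z\le t$. A group with $a$ members in $S$ contributes $a(g-a)/(g-1)\ge\frac12\min\{a,g-a\}$ to $\mathbb EZ$. Thus $\mathbb EZ\ge t/2$, and so $\Pr[Z\ge t/4]\ge1/3$.

Given the matchings, $\Delta_e(S)$ is a sum of $Z$ independent signs. Its second moment is $Z$ and its fourth moment is at most $3Z^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt Z/2$ with probability at least $3/32$. Also $\sqrt t/4>3\sqrt{g\lambda}\ge\sigma+\beta$, because $\beta\le\sqrt g$. Therefore
$$\Pr[\Delta_e(S)>\sigma+\beta]\ge\frac1{32}.$$

To take a union bound, subtract $1$ from the indicator vector of $S$ on each group in which $S$ has a strict majority. This changes no value $\Delta_e(S)$. The result is a $\{0,\pm1\}$-vector with $t$ nonzero entries, and there are at most $K^t$ such vectors. So the probability that some set of disorder $t$ has $\Delta_e(S)\le\sigma+\beta$ for all $M$ resources is at most
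$$K^t(31/32)^M\le\exp(-1)<\tfrac12.$$
Fix resources for which neither this event nor a failure of Property 1 occurs.

Now refine a tolerated run into steps that each add one flow. By (2), every set $S$ encountered satisfies $\Delta_e(S)\le\sigma+\beta$ for all $e$, so $U(S)\ne t$. The disorder starts at $0$ and changes by at most $1$ per step. It therefore stays below $t$. Each open group contributes more than $g/4$ to it, so at most $4t/g=p/2$ groups are open. ∎

### A.5 The Gear Gadget

Let $\ell$ be the largest integer with $2^\ell g\le K/2$. For each group $G_j$, set $X_0=G_j$ and add private classes $Y_0,X_1,Y_1,\dots,X_\ell,Y_\ell$ with $|X_i|=|Y_i|=2^ig$. Tie $X_i$ to $Y_i$ for $0\le i\le\ell$. Tie $X_{i+1}$ to $X_i\cup Y_i$ for $0\le i<\ell$. This adds $O(\lambda)$ resources, and the proportional order on these classes satisfies their exact constraints.

**Lemma 5.** In a tolerated run, if a group is fresh after round $r$ and done after round $r'$, then $r'-r\ge T_0$, where $T_0=K/(32b)\ge1/(96\varepsilon)$.

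*Proof.* Fix a round, and let $x_i$ be the fraction of $X_i$ that has moved by its end. By (3), $|u(X_{i+1})-2u(X_i)|\le2b$ at that time. Hence $|x_{i+1}-x_i|\le b/(2^ig)$. Summing over $i$ gives $|x_\ell-x_0|\le2b/g\le1/8$.

Between rounds $r$ and $r'$, the fraction $x_\ell$ thus rises from at most $3/8$ to at least $5/8$. Since $|X_\ell|>K/4$, more than $K/16$ flows of $X_\ell$ move. By (3), at most $2b$ of them move per round. Finally, $b\le3\beta$ gives $T_0\ge1/(96\varepsilon)$. ∎

### A.6 Putting Everything Together

Partition the groups into families of $D$ consecutive groups, where the last family may be smaller. Give each family an exclusion gadget and each group a gear gadget. For each $j<N$, add an *order resource* with $\mathrm{Out}=G_j$, $\mathrm{In}=G_{j+1}$ and slack $0$.

**An exact run.** For $j=1,\dots,N$ in turn, move $G_j$ and its gear classes in proportional order. This satisfies the ties, the order resources and, by Lemma 4, the exclusion gadgets.

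**The size.** The groups of each family form one bundle, and every other gear class is a bundle of its own. The size of the system is $O(N\lambda+NM/D+M)$. By (4) and Lemma 3, the network has at most $m$ links for a suitable
$$N=\Theta\Big(\min\Big\{\frac m\lambda,\ \frac{mK}{\beta^4\lambda^4}\Big\}\Big).\tag{5}$$

**Lemma 6.** Every tolerated run has length at least $\frac{T_0}2\big(\frac N{2p}-1\big)$.

*Proof.* Two facts hold after every round.

(i) *Among any $2p+1$ or fewer consecutive groups, at most $p$ are open.* Since $D\ge2p+1$, these groups meet at most two families, and Lemma 4 applies to each.

(ii) *No fresh group precedes a done group.* Otherwise, choose a fresh $G_j$ and a done $G_{j'}$ with $j'-j>0$ as small as possible. All groups between them are open. The order resources give $z_{i+1}\le z_i+b/g$, so $j'-j\ge g/(2b)\ge p+2$. There are then $p+1$ consecutive open groups, contradicting (i).

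Let $F(r)$ be the largest index of a group that is done after round $r$, or $0$ if there is none. Suppose $F(r')\ge F(r)+2p+1$, and consider the groups with indices $F(r)+1,\dots,F(r)+2p+1$. None is done after round $r$. By (ii), none is fresh after round $r'$. By (i), at most $2p$ of them are open at one of these two times. So one of them is fresh after round $r$ and done after round $r'$. Lemma 5 gives $r'-r\ge T_0$.

Consequently, $F$ grows by at most $2p$ in any $\lceil T_0\rceil-1$ consecutive rounds. By (4), $T_0\ge2$, so $\lceil T_0\rceil-1\ge T_0/2$. Since $F$ rises from $0$ to $N$, a run of length $T$ satisfies $N\le2p(2T/T_0+1)$. ∎

If $N\ge4p$, Lemmas 3 and 6 give $R(m,\delta,\varepsilon)=\Omega(N/(\lambda\varepsilon))$. If $N<4p$, Theorem 4(a) gives the same bound. With (5), we conclude that (4) implies
$$R(m,\delta,\varepsilon)=\Omega\Big(\frac m{\varepsilon\lambda^5}\min\Big\{1,\frac K{\beta^4}\Big\}\Big).\tag{6}$$

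### A.7 Proof of Theorem 4(b)

Let $\varepsilon\le\varepsilon_0/(C\Lambda^2)$, where $C$ is large compared with $C_2$.

Suppose first that $\delta\le\varepsilon$. Take $K=\lceil1/\delta\rceil\le2/\delta$, so that $\beta\ge1$. Since $1/\delta\le\sqrt m/\varepsilon$, we have $\lambda=O(\Lambda)$. Moreover,
$$\frac{\beta^2}K\le\frac{2\varepsilon^2}\delta\le\frac2{C^2\Lambda^4}\qquad\text{and}\qquad\frac{\beta^2}m\le\frac{4\varepsilon^2}{\delta^2m}\le\frac4{C^2\Lambda^4}.$$
Hence (4) holds. As $K/\beta^4\ge\delta^3/(8\varepsilon^4)$, bound (6) is $\Omega(\Phi/\Lambda^5)$.

Now suppose that $\varepsilon<\delta$. Take $K=\lceil1/\varepsilon\rceil$. Then $1\le\beta\le2$, $\lambda=O(\Lambda)$ and $K\ge C\Lambda^2$, so the first two conditions of (4) hold. If the third also holds, (6) gives $\Omega(m/(\varepsilon\Lambda^5))$, which suffices because $\Phi\le m/\varepsilon$. Otherwise $m=O(\Lambda^3)$, so $\Phi/\Lambda^5=O(1/\varepsilon)$ and Theorem 4(a) applies. ∎

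### A.8 Proof of Theorem 4(c)

Take $K=\lceil1/\delta\rceil$ and groups $G_1,\dots,G_N$ of size $g=4K^2$. Between $G_j$ and $G_{j+1}$, place $M$ resources of slack $0$, where $M$ is chosen below. For each resource, independently choose $\mathrm{Out}\subseteq G_j$ and $\mathrm{In}\subseteq G_{j+1}$ as uniformly random $K$-element sets. Moving one group per round, in order, is an exact run.

Let $u=\lfloor(1+\varepsilon)K/2\rfloor+1$, which is at most $K$. We have
$$2^{-K}\binom K{u-1}\ge\frac{\exp(-KI(\varepsilon)/2)}{K+1}.$$
If $u-1\ge K/2$, this follows from the standard entropy bound on binomial coefficients and the monotonicity of $I$. Otherwise $u-1=\lfloor K/2\rfloor$, and the left side is at least $1/(K+1)$.

Fix subsets $A\subseteq G_j$ and $A'\subseteq G_{j+1}$, each of size $g/2$. Using $\binom Ku\ge\binom K{u-1}/K$, we get
$$\Pr[\,|\mathrm{Out}\cap A|=u\,]\ge\binom Ku\Big(\frac{g/2-K}g\Big)^K\ge\frac12\binom Ku2^{-K}\ge\frac{\exp(-KI(\varepsilon)/2)}{4K^2}.$$
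The same bound holds for $\mathrm{In}\cap A'$. Since $I(\varepsilon)\le\ln4$, we have $\exp(-KI(\varepsilon))\ge q/4$. Thus a single resource satisfies
$$|\mathrm{Out}\cap A|+|\mathrm{In}\cap A'|>(1+\varepsilon)K\tag{7}$$
with probability at least $q/(64K^4)$. There are at most $4^g$ pairs $(A,A')$. By a union bound, some choice of $M=O(K^6/q)$ resources contains, for every pair, a resource satisfying (7). Use such a choice for every $j$.

In a tolerated run, let $r_j$ be the first round by whose end at least half of $G_j$ has moved. Suppose $r_{j+1}\le r_j$. In round $r_{j+1}$, at least half of $G_j$ uses its old paths and at least half of $G_{j+1}$ uses its new paths. By (7), some resource then violates (2). Hence $r_1<\dots<r_N$, and the run has length at least $N$.

Split each group into $4K$ bundles. The system has size $O(NKM)=O(NK^7/q)$. By Lemma 3, we may take $N=\lfloor c\,\delta^7mq\rfloor$ for a small constant $c>0$. If this number is less than $2$, the claim follows from Theorem 4(a). ∎
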